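# Lipschitz Near-Best Approximation by Nonconvex Sets in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a closed subset $S$ of a real Hilbert space, let $\gamma_S(t)$ be the supremum of the distances to $S$ from the midpoints of chords of $S$ of length at most $t$. We prove that if $\int_0^1\gamma_S(t)^2t^{-3}dt<\infty$, then for every $\varepsilon>0$ a uniform neighborhood of $S$ has a $(1+\varepsilon)$-Lipschitz retraction onto $S$ which gives best approximations up to the factor $1+\varepsilon$. The estimates are independent of the dimension. Among bounds $\gamma_S(t)\le t\theta(t)$ in which $\theta$ varies no faster than $t^{\pm1/2}$, the integral condition cannot be weakened, even in the plane. For sets that are uniformly close to convex at small scales we also prove a version with a pointwise square function. As an application, consider a constraint system with values in an arbitrary Banach space, which satisfies the Robinson constraint qualification and whose derivative has a square-Dini modulus of continuity. It has a local near-best approximation operator that is Lipschitz in the point and Hölder of order $1/2$ in the right-hand side. For small $\varepsilon$ this order is optimal.

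**Key Words.** Near-best approximation, nonconvex sets, Lipschitz retraction, perturbation property, the Robinson constraint qualification.

## 1. Introduction

Consider the constrained approximation problem

$$\min\|x-z\|\quad\text{subject to}\quad z\in S(b):=\{z\in C: G(z)\in K+b\},\tag{1.1}$$

where $X$ is a Hilbert space, $Y$ is a Banach space, $C\subseteq X$ and $K\subseteq Y$ are closed convex sets, and $G:X\to Y$ is continuously differentiable. A standard way to treat (1.1) is to replace it by the perturbation equation

$$z=\mathrm P_C(x-G'(z)^*\lambda),\qquad \lambda\in\mathcal N_K(G(z)-b),\tag{1.2}$$

where $\mathrm P_C$ is the metric projection and $\mathcal N_K$ is the normal cone; see [1] for linear systems and [2] for nonconvex inequalities. He and Ng [3] determined when this is legitimate under the Robinson constraint qualification (RCQ). Equation (1.2) characterizes the points $x$ having $z$ as a best approximation if and only if the contingent cone of the feasible set at $z$ is the closure of its radial cone.

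Outside this setting the best approximation itself is unstable. The curve $z_2=|z_1|^{3/2}$ satisfies (RCQ), yet each point $x=(0,s)$ with $s>0$ has more than one nearest point on it. The origin solves (1.2) and is not one of them. We therefore ask which nonconvex sets allow a *nearly* best approximation to be chosen in a Lipschitz way.

We measure the nonconvexity of a closed set $S$, with distance function $d_S$, by

$$\gamma_S(t):=\sup\Big\{d_S\Big(\frac{u+v}2\Big):u,v\in S,\ \|u-v\|\le t\Big\}.$$

The exact projection is single-valued and continuous on a uniform neighborhood of $S$ precisely when $S$ is uniformly prox-regular. It is then Lipschitz near $S$, and $\gamma_S(t)=O(t^2)$; see [4–6], and [7] for constraint systems. Under much weaker assumptions, *continuous* retractions are provided by Michael's theory of paraconvex sets [8, 9]. The quantity $\gamma_S$ is essentially the modulus of nonconvexity of Balashov and Repovš [10]. Continuous near-best operators are surveyed in [11], and continuous, calm solution maps of regular systems are constructed in [12].

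In this paper we show that the threshold for Lipschitz near-best approximation is

$$\int_0^1\frac{\gamma_S(t)^2}{t^3}\,dt<\infty.\tag{1.3}$$

This allows, for instance, $\gamma_S(t)=t/\log(1/t)$ for small $t$. Under (1.3) there are near-best operators whose approximation factor and Lipschitz constant are both arbitrarily close to 1. Within a natural class of bounds on $\gamma_S$, no weaker condition guarantees even a Lipschitz retraction (Theorem 3.3). When $\gamma_S(t)/t$ is merely small, we determine the worst-case modulus of continuity for each bound in this class, up to constants, one of which is in an exponent (Theorems 3.1 and 3.2). Theorem 3.4 replaces (1.3) by a condition in which the bad scales may differ from place to place. For (1.1) we obtain near-best operators that are stable in $(x,b)$, with no restriction on $Y$ and without the cone condition of [3] (Theorem 4.1). They approximate every nearby solution of (1.2) (Corollary 4.1).

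Square functions like (1.3) go back to Jones [13]. For sets that are close to planes of a fixed finite dimension, they yield bi-Lipschitz parametrizations [14–16], with constants depending on that dimension. From these works we take the idea of composing one map for each scale, with distortion quadratic in the error at that scale. Their constructions use partitions of unity, whereas our sets may be infinite-dimensional and need not resemble planes. We use proximal maps of weakly convex envelopes of $d_S$ instead. We know of no earlier dimension-free Lipschitz theorem under a condition such as (1.3).

Section 2 contains notations and preliminary estimates. The main theorems are proved in Section 3, and they are applied to (1.1) in Section 4.

## 2. Notations and preliminaries

Throughout, $X$ is a real Hilbert space, $B(x,t)$ is a closed ball, and $S\subseteq X$ is nonempty and closed. We write $\operatorname{haus}$ for the Hausdorff distance. A *tube* is a set $\{d_S\le\rho\}$ with $\rho>0$. A map $R$ from a tube into $S$ is an *$\varepsilon$-near-best operator* if

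$$\|x-R(x)\|\le(1+\varepsilon)\,d_S(x)$$

on the tube. Such a map fixes every point of $S$.

All random vectors take finitely many values, and $\|Z\|_2:=(\mathbb E\|Z\|^2)^{1/2}$. Recall that $\|Z-\mathbb EZ\|_2\le\|Z-z\|_2$ for every $z\in X$.

**Definition 2.1.** A *gauge* is a function $\theta:(0,\infty)\to(0,\infty)$ such that

$$\theta(s)\le\theta(t)\max\{s/t,\,t/s\}^{1/2}\quad\text{for all }s,t>0.\tag{2.1}$$

We denote by $\mathcal S(\theta)$ the family of all $S$ with $\gamma_S(t)\le t\theta(t)$ for every $t>0$, and we put $I(h,r):=\int_h^r\theta(t)^2\,dt/t$.

By (2.1), the function $t\theta(t)$ is increasing, and

$$\tfrac12 I(t/2,t)\le\theta(t)^2\le3I(t/2,t).\tag{2.2}$$

In particular, $I(0,1)<\infty$ implies $\theta(t)\to0$ as $t\to0$.

**Lemma 2.1.** Let $\gamma$ be nondecreasing, with $0\le\gamma(t)\le t$ and $\int_0^1\gamma(t)^2t^{-3}dt<\infty$. Then $\gamma(t)\le t\theta(t)$ for some gauge $\theta$ with $I(0,1)<\infty$.

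*Proof.* Put $k(s,t)=\min\{s/t,t/s\}$ and $\theta_*(t)=\sup_s s^{-1}\gamma(s)k(s,t)^{1/2}$. Then $\theta(t)=t^{1/2}+\theta_*(t)$ is a gauge and $\gamma(t)\le t\theta(t)$. Replacing $s$ by any point of $[s,2s]$ reduces $s^{-2}\gamma(s)^2k(s,t)$ by a factor of at most 8. Hence

$$\theta_*(t)^2\le\frac8{\ln2}\int_0^\infty\frac{\gamma(s)^2}{s^2}\,k(s,t)\,\frac{ds}s.\tag{2.3}$$

It remains to integrate, using $\int_0^1k(s,t)\,dt/t\le2\min\{1,1/s\}$. □

The next lemma passes from midpoints to arbitrary averages. It is a form of Maurey's empirical method [17].

**Lemma 2.2.** Let $S\in\mathcal S(\theta)$ and $\sigma>0$. If $Z$ takes values in $S$ and $\|Z-\mathbb EZ\|_2\le\sigma$, then $d_S(\mathbb EZ)\le c_1\sigma\theta(\sigma)$, where $c_1=2\cdot10^4$.

*Proof.* Let $\Phi(\sigma)$ be the supremum of $d_S(\mathbb EZ)$ over all such $Z$. Some value of $Z$ lies within $\sigma$ of $\mathbb EZ$, so $\Phi(\sigma)\le\sigma$. We claim that

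$$\Phi(\sigma)\le\Phi(0.9\sigma)+10^3\sigma\theta(\sigma).\tag{2.4}$$

We may assume that $\vartheta:=\theta(\sigma)<10^{-3}$. Put $m=\mathbb EZ$ and fix $p\in S\cap B(m,\sigma)$. Let $Z'$ be an independent copy of $Z$, and set

$$M=\tfrac12(Z+Z'),\qquad\Delta=\|Z-Z'\|/\sigma,\qquad\Omega=\{\Delta>1/\vartheta\}.$$

Then $\|M-m\|_2\le\sigma/\sqrt2$, $\mathbb E\Delta^2\le2$ and $\mathbb P(\Omega)\le2\vartheta^2$.

On $\Omega$ let $W=p$. Outside $\Omega$, by (2.1), we can choose $W\in S$ with

$$\|W-M\|\le2\vartheta\sigma\max\{\Delta^{1/2},\Delta^{3/2}\}.$$

Outside $\Omega$ this maximum is at most $1+\vartheta^{-1/2}\Delta$, and also at most $1+\Delta^2$. The first bound gives

$$\|W-m\|_2\le\sigma\big(2^{-1/2}+2\vartheta+2\sqrt{2\vartheta}+\sqrt2\,\vartheta\big)\le0.9\sigma.$$

The second bound and the Cauchy–Schwarz inequality give

$$\|\mathbb EW-m\|\le6\vartheta\sigma+\mathbb E\big[(\sigma+\|M-m\|)1_\Omega\big]\le9\vartheta\sigma.$$

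This proves (2.4). Now iterate (2.4). Since $0.9^k\theta(0.9^k\sigma)\le0.9^{k/2}\theta(\sigma)$ and $\sum_{k\ge0}0.9^{k/2}<20$, the lemma follows. □

For the pointwise theory we use a local form of Michael's measure of nonconvexity:

$$e(x,t):=\sup\{d_S(z):z\in\operatorname{co}(S\cap B(x,t))\},\qquad\alpha_S(x,t):=e(x,t)/t,$$

with $\sup\emptyset=0$. We have $e(x,t)\le t$, and $e$ is monotone with respect to inclusion of balls.

Suppose that $p\in S$ and that $V$ takes values in $B(p,t)$. Each value of $V$ has almost nearest points in $S\cap B(p,2t)$, and hence

$$d_S(\mathbb EV)\le\mathbb E\,d_S(V)+e(p,2t).\tag{2.5}$$

**Lemma 2.3.** Let $\sigma,\delta>0$, and suppose that $e(z,\lambda\sigma)\le\lambda^{3/2}\delta$ for all $\lambda\ge1$. If $Z$ takes values in $S$ and $\|Z-z\|_2\le\sigma$, then $d_S(\mathbb EZ)\le600\delta$.

*Proof.* Let $\Omega=\{\|Z-z\|>2\sigma\}$ and $m=\mathbb E[Z\mid\Omega^c]$. Since $m\in\operatorname{co}(S\cap B(z,2\sigma))$, there is $p\in S$ with $\|p-m\|\le\min\{3\delta,4\sigma\}$. Thus $\|p-z\|\le6\sigma$, and

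$$e(p,10\cdot2^i\sigma)\le e(z,16\cdot 2^i\sigma)\le64\cdot2^{3i/2}\delta\qquad(i\ge0).$$

On $\Omega$ define the integer $k\ge1$ by $2^k\sigma<\|Z-z\|\le2^{k+1}\sigma$. Then $\mathbb E[4^k1_\Omega]\le1$. For $0\le i\le k$ put $V_i=p+2^{i-k}(Z-p)$, so that $\|V_i-p\|\le5\cdot2^i\sigma$. As $V_{i-1}$ is the midpoint of $p$ and $V_i$, (2.5) gives

$$d_S(V_{i-1})\le\tfrac12d_S(V_i)+64\cdot2^{3i/2}\delta.$$

Since $V_k\in S$, we obtain $d_S(V_0)\le440\cdot2^{k/2}\delta$.

The point $q=p+\mathbb E[2^k(V_0-p)1_\Omega]$ is a convex combination of $p$ and the values of $V_0$. By (2.5) again,

$$d_S(q)\le440\,\delta\,\mathbb E[2^{3k/2}1_\Omega]+64\delta\le504\delta.$$

Finally, $\mathbb EZ-q=\mathbb P(\Omega^c)(m-p)$ has norm at most $3\delta$. □

A function $f$ is *$\mu$-weakly convex* if $f+\frac\mu2\|\cdot\|^2$ is convex. Let $f$ be such a function, finite, nonnegative and lower semicontinuous on a nonempty closed convex set, and let $\tau>0$ satisfy $\tau\mu\le1/2$. Then $\tau f+\frac12\|\cdot-x\|^2$ is $(1-\tau\mu)$-strongly convex. We denote its minimizer by $\operatorname{prox}_{\tau f}(x)$. Adding the quadratic growth inequalities at two minimizers gives the standard estimates

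$$\|\operatorname{prox}_{\tau f}(x)-\operatorname{prox}_{\tau f}(x')\|\le(1-\tau\mu)^{-1}\|x-x'\|\le e^{2\tau\mu}\|x-x'\|,\tag{2.6}$$

$$\|\operatorname{prox}_{\tau f}(x)-\operatorname{prox}_{\tau\tilde f}(x)\|^2\le4\tau\sup|f-\tilde f|,\tag{2.7}$$

where $\tilde f$ is a second such function on the same set.

For a 1-Lipschitz function $g:X\to[0,\infty)$ define

$$g^\mu(z):=\inf\Big\{\mathbb E\,g(z+\xi)+\frac\mu2\|\xi\|_2^2:\ \mathbb E\xi=0\Big\}.$$

This is the proximal hull familiar from Lasry–Lions regularization [18]. The function $g^\mu+\frac\mu2\|\cdot\|^2$ is the convex envelope of $g+\frac\mu2\|\cdot\|^2$, so $g^\mu$ is $\mu$-weakly convex. The formula also shows that $g^\mu$ is 1-Lipschitz, that $0\le g^\mu\le g$, and that $\sup|g^\mu-\tilde g^\mu|\le\sup|g-\tilde g|$.

**Lemma 2.4.** Let $\rho,\delta>0$ and $d_S(z)\le\rho$. Suppose that

$$d_S(\mathbb EZ)\le\delta(\sigma/\rho)^{3/2}\tag{2.8}$$

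whenever $\sigma\ge\rho$, $Z$ takes values in $S$, and $\|Z-z\|_2\le\sigma$. Put $\mu=16\delta/\rho^2$ and $g=(d_S-a)_+$, where $a\ge0$. Then $g^\mu(z)\ge g(z)-8\delta$.

*Proof.* Let $\mathbb E\xi=0$, $s=\|\xi\|_2$ and $0<\iota\le\rho$. Choose $Z$ with values in $S$ such that

$$\|Z-z-\xi\|\le d_S(z+\xi)+\iota\le2\rho+\|\xi\|.$$

Then $\|Z-z\|_2\le\sigma:=2(\rho+s)$, and $(\sigma/\rho)^{3/2}\le8+8s^2/\rho^2$. Therefore

$$d_S(z)\le\|z-\mathbb EZ\|+d_S(\mathbb EZ)\le\mathbb E\,d_S(z+\xi)+\iota+8\delta+\frac\mu2s^2.$$

Let $\iota\to0$. Since $g\ge d_S-a$, we get $g^\mu(z)\ge d_S(z)-a-8\delta$. Together with $g^\mu\ge0$, this proves the lemma. □

## 3. Stability of near-best approximation

Let $0<\varepsilon\le1$, and let $\delta_0,\delta_1,\dots$ be positive numbers with $2^{-3/2}\le\delta_{j+1}/\delta_j\le2^{-1/2}$. Put

$$a_j=64\delta_j/\varepsilon,\qquad\tau_j=36a_j/\varepsilon,\qquad g_j=(d_S-a_j)_+.\tag{3.1}$$

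**Proposition 3.1.** For each $j$, let $\psi_j$ be lower semicontinuous and $1/(2\tau_j)$-weakly convex on $X$. Suppose that $0\le\psi_j\le g_j$ everywhere, and that $\psi_j\ge g_j-8\delta_j$ on $\{d_S\le7a_j\}$. Let $T_j=\operatorname{prox}_{\tau_j\psi_j}$. Then

$$\|T_jx-x\|\le g_j(x)\quad\text{for all }x\in X.\tag{3.2}$$

If $d_S(x)\le4a_0$, define $x_0=x$ and $x_{j+1}=T_jx_j$. This sequence converges to a point $R(x)\in S$, and

$$d_S(x_j)\le4a_j,\qquad\|x_j-R(x)\|\le8a_j,\qquad\|x-R(x)\|\le(1+\varepsilon)d_S(x).\tag{3.3}$$

*Proof.* The function $\psi_j$ vanishes on $\{d_S\le a_j\}$, and this set is at distance $g_j(x)$ from $x$. Hence

$$\tau_j\psi_j(T_jx)+\tfrac12\|T_jx-x\|^2\le\tfrac12g_j(x)^2,$$

which gives (3.2). If $d_S(x_j)\le4a_j$, then $g_j(x_j)\le3a_j$, and so $d_S(x_{j+1})\le7a_j$. It follows that

$$d_S(x_{j+1})\le a_j+8\delta_j+\frac{9a_j^2}{2\tau_j}=\Big(1+\frac\varepsilon4\Big)a_j\le4a_{j+1}.$$

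This proves the first inequality of (3.3) by induction.

If $x\in S$, the sequence is constant. Otherwise let $k$ be the first index with $d_S(x)>a_k$. Then $x_k=x$ by (3.2), and

$$\sum_j\|x_{j+1}-x_j\|\le d_S(x)-a_k+\sum_{j\ge k}\Big[\Big(1+\frac\varepsilon4\Big)a_j-a_{j+1}\Big]=d_S(x)+\frac\varepsilon4\sum_{j\ge k}a_j.$$

Since $\sum_{j\ge k}a_j\le4a_k$, the right-hand side is at most $(1+\varepsilon)d_S(x)$. Thus the sequence converges, its limit lies in $S$, and the third inequality holds. Applying the third inequality to the sequence started at $x_j$ gives the second. □

**Theorem 3.1.** There are absolute constants $c,L>0$ with the following property. Let $0<\varepsilon\le1$ and $r>0$, and let $\theta$ be a gauge with $\theta\le c\varepsilon$ on $(0,r]$. Put

$$\Lambda(h):=\exp\big(L\varepsilon^{-2}I(h,r)\big).$$

Then one can assign to each $S\in\mathcal S(\theta)$ an $\varepsilon$-near-best operator $R_S$ on the tube $\{d_S\le r\theta(r)\}$, in such a way that

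$$\|R_S(x)-R_{S'}(x')\|\le\Lambda(h)\Big(\|x-x'\|+80\sqrt{DH/\varepsilon}\Big)+5h.\tag{3.4}$$

Here $x$ and $x'$ are any points of the respective tubes, $D=\max\{d_S(x),d_{S'}(x')\}$, $H=\operatorname{haus}(S,S')<\infty$, and $h$ is any number in $(0,r]$. If $I(0,r)<\infty$, one may also take $h=0$.

*Proof.* Take $c=1/(1000c_1)$, and put

$$r_j=2^{-j}r,\qquad\delta_j=c_1r_j\theta(r_j),\qquad\mu_j=16\delta_j/r_j^2,\qquad\psi_j=g_j^{\mu_j}.$$

By (2.1), the ratios $\delta_{j+1}/\delta_j$ lie in the required interval. We have $7a_j\le r_j$ and

$$\tau_j\mu_j=\big(192c_1\theta(r_j)/\varepsilon\big)^2\le\tfrac12.\tag{3.5}$$

By Lemma 2.2 and (2.1), condition (2.8) holds at every $z$ with $\rho=r_j$ and $\delta=\delta_j$. Lemma 2.4 therefore shows that Proposition 3.1 applies. Since $r\theta(r)\le a_0$, it defines the operator $R_S$ on the stated tube.

Let $(x_j)$ and $(x_j')$ be the sequences belonging to $(S,x)$ and $(S',x')$. If $D=0$ they are constant, and there is nothing to prove. Otherwise let $k$ be the first index with $D>a_k$. Both sequences are constant up to index $k$. Since $|d_S-d_{S'}|\le H$, (2.6) and (2.7) give

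$$\|x_{j+1}-x'_{j+1}\|\le e^{2\tau_j\mu_j}\|x_j-x'_j\|+12\sqrt{a_jH/\varepsilon}\qquad(j\ge k).$$

Moreover, $\sum_{j\ge k}\sqrt{a_j}\le\sqrt D/(1-2^{-1/4})$. Taking $L=6(192c_1)^2$ and using (2.2) and (3.5), we obtain for every $n$

$$\|x_n-x_n'\|\le\Lambda(r_n)\Big(\|x-x'\|+80\sqrt{DH/\varepsilon}\Big).$$

For $h>0$ choose $n$ with $h\le r_n<2h$. By (3.3), passing from $x_n,x_n'$ to the limits adds at most $16a_n\le5h$. For $h=0$ let $n\to\infty$. □

With $S=S'$, (3.4) shows that $R_S$ has modulus of continuity at most $6h\Lambda(h)$ for $h\le r$. For a constant gauge $\theta\equiv\eta\le c$ and $\varepsilon=1$, this is Hölder continuity of order $1-L\eta^2$. When the integral converges, (3.4) has the same square-root dependence on the set as the classical estimate for projections onto convex sets [19].

We next show that the form of this modulus cannot be improved. The example is a screw line in the sense of [20].

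**Theorem 3.2.** There is an absolute constant $c'>0$ with the following property. For each gauge $\theta$ with $\theta\le1$ on $(0,1]$, there is a set $S\in\mathcal S(\theta)$ in $\ell_2$ such that every retraction $R$ of a tube onto $S$ satisfies

$$\sup_{\|x-x'\|\le h}\|R(x)-R(x')\|\ge c_R\,h\,e^{c'I(h,1)}$$

for some $c_R>0$ and all small $h>0$.

*Proof.* Put $\beta=1/30$, $r_j=2^{-j}$, $\theta_j=\theta(r_j)$ and $b_j=\beta r_j\theta_j$. Define

$$v_0=1,\qquad v_{j+1}=v_j(1+\beta^2\theta_j^2)^{1/2},\qquad\nu_j=v_j/r_j.$$

Then $2\le\nu_{j+1}/\nu_j\le3$ and $v_n^2=1+\sum_{j<n}b_j^2\nu_j^2$. Let $S$ be the range of the curve

$$\phi(s)=\big(s,\ b_0e^{i\nu_0s},\ b_1e^{i\nu_1s},\dots\big)$$

in the real Hilbert space $\mathbb R\oplus\ell_2(\mathbb C)$. It is closed, being the graph of a continuous function.

Let $u=|s-s'|>0$, and let $n(u)=n$ be the least index with $\nu_nu\ge1$. For $j<n$ we have $2\sin(\nu_ju/2)\ge\nu_ju/2$. Hence

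$$\|\phi(s)-\phi(s')\|\ge\tfrac12uv_n\ge\tfrac12r_n.\tag{3.6}$$

For $j<n$ we also have $\nu_ju\le2^{j-n+1}$ and $b_j\le2^{3(n-j)/2}b_n$. For $j\ge n$ we have $b_j\le2^{(n-j)/2}b_n$. Therefore

$$\Big\|\frac{\phi(s)+\phi(s')}2-\phi\Big(\frac{s+s'}2\Big)\Big\|\le\sum_{j<n}b_j\frac{(\nu_ju)^2}8+2\sum_{j\ge n}b_j\le9b_n.\tag{3.7}$$

If the chord has length at most $t$, then $r_n\le2t$ by (3.6), and so $9b_n\le9\cdot2^{3/2}\beta\,t\theta(t)\le t\theta(t)$. Thus $S\in\mathcal S(\theta)$.

Given $R$, fix $u_0>0$ so small that the segment from $\phi(0)$ to $\phi(u_0)$ lies in the tube. Let $\ell\ge u_0$ be its length. For $h\le\min\{\ell,1\}$, divide the segment into at most $2\ell/h$ pieces of length at most $h$. The endpoints $x,x'$ of some piece are mapped to points whose parameters differ by at least $u:=u_0h/(2\ell)$.

Let $n=n(u)$, which is at least 1. Then $v_nu/3\le r_n\le v_nu$. Since $n(\cdot)$ is nonincreasing, (3.6) gives

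$$\|R(x)-R(x')\|\ge r_n/2\ge v_nu/6.$$

By (2.2), $\ln v_n\ge\frac{\beta^2}4\sum_{j<n}\theta_j^2\ge\frac{\beta^2}8I(r_n,1)$. Since $r_n\le v_nu\le v_nh$ and $\theta\le1$,

$$I(h,1)\le I(r_n,1)+\ln v_n\le(1+8\beta^{-2})\ln v_n.$$

The theorem follows with $c'=(1+8\beta^{-2})^{-1}$ and $c_R=u_0/(12\ell)$. □

**Theorem 3.3.** Let $\theta$ be a gauge. Then the following statements are equivalent:

(i) $\int_0^1\theta(t)^2\,dt/t<\infty$.

(ii) For every Hilbert space, every $S\in\mathcal S(\theta)$ in it and every $\varepsilon>0$, some tube about $S$ carries a $(1+\varepsilon)$-Lipschitz $\varepsilon$-near-best operator.

(iii) Every $S\in\mathcal S(\theta)$ in $\mathbb R^2$ is a Lipschitz retract of a tube.

In particular, the conclusion of (ii) holds for every nonempty closed set satisfying (1.3).

*Proof.* (i)⇒(ii). We may assume $\varepsilon\le1$. For small $r$ we have $\theta\le c\varepsilon$ on $(0,r]$ and $\Lambda(0)\le1+\varepsilon$. Apply Theorem 3.1 with $h=0$.

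(ii)⇒(iii). This is immediate.

(iii)⇒(i). With $b_j$ as in the preceding proof, let $S$ be the graph of $w(s)=\sum_jb_j\cos(2^js)$. The estimate (3.7) holds for $w$ with $\nu_j=2^j$, and the corresponding chord has length at least $u\ge r_n$. Hence $S\in\mathcal S(\theta)$.

A Lipschitz retraction maps a short chord onto a rectifiable curve in $S$ joining its endpoints. Thus $w$ has bounded variation on an interval, and it is differentiable almost everywhere there. By Fatou's theorem, the differentiated series $-\beta\sum_j\theta_j\sin(2^js)$ is Abel summable at each point where $w'$ exists. A lacunary trigonometric series that is Abel summable on a set of positive measure has square-summable coefficients [21, Chapters III and V]. So $\sum_j\theta_j^2<\infty$, and (i) follows from (2.2).

The last assertion follows from Lemma 2.1. □

A global bound gives an extension theorem with nonconvex targets.

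**Corollary 3.1.** Let $S\in\mathcal S(\theta)$, where $\theta\le c$ on $(0,\infty)$ and $I(0,\infty)<\infty$. Then $S$ is a retract of $X$ with Lipschitz constant at most $e^{LI(0,\infty)}$. Every Lipschitz map from a subset of a Hilbert space into $S$ extends to the whole space with values in $S$, and its Lipschitz constant grows by at most this factor.

*Proof.* Apply Theorem 3.1 with $\varepsilon=1$ and $r=2^n$. Doubling $r$ adds one initial map, which fixes the smaller tube by (3.2). Hence the operators are compatible. Their domains exhaust $X$, because $r\theta(r)\to\infty$. For the second assertion, compose the retraction with a Kirszbraun extension [22]. □

In (1.3) the worst location is chosen anew at each scale. The next theorem integrates over the scales first, as is done in [15] for sets close to planes.

**Theorem 3.4.** There are absolute constants $c'',L''>0$ with the following property. Let $0<\varepsilon\le1$ and $r>0$. Suppose that $\alpha_S(x,t)\le c''\varepsilon$ for all $x\in X$ and $t\le r$, and that

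$$M:=\sup_{x\in X}\int_0^r\alpha_S(x,t)^2\,\frac{dt}t<\infty.$$

Then some tube about $S$ carries an $\varepsilon$-near-best operator with Lipschitz constant at most $(1+\varepsilon)\exp(L''M/\varepsilon^2)$.

*Proof.* *Step 1: local scales.* Define

$$\Gamma(x,t)=600\Big(t^{3/2}r^{-1/2}+\sup_{\lambda\ge1}\lambda^{-3/2}e(x,\lambda t)\Big).$$

This function is strictly increasing in $t$, and

$$\Gamma(x,\lambda t)\le\lambda^{3/2}\Gamma(x,t)\quad(\lambda\ge1),\qquad\Gamma(x',t)\le\Gamma(x,t+\|x-x'\|).$$

Thus $\Gamma(x,\cdot)$ is a continuous bijection of $(0,\infty)$. Let $\delta_j=2^{-j}\delta_0$, and define $\rho_j(x)$ by $\Gamma(x,\rho_j(x))=\delta_j$. Each $\rho_j$ is 1-Lipschitz. Also $\rho_j\ge2^{2/3}\rho_{j+1}$ and $\rho_j\le t_0:=r^{1/3}\delta_0^{2/3}$.

Since $\alpha_S\le1$ at all scales,$$\delta_j/\rho_j(x)\le600\big(c''\varepsilon+2(t_0/r)^{1/2}\big)\le10^{-4}\varepsilon,$$

provided $c''=10^{-7}$ and $\delta_0$ is small. Use the notation (3.1), and put $\mu_j(x)=16\delta_j/\rho_j(x)^2$. Then

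$$a_j\le\frac{\rho_j(x)}{100},\qquad\tau_j\mu_j(x)=\Big(\frac{192\,\delta_j}{\varepsilon\rho_j(x)}\Big)^2\le\frac1{56}.\tag{3.8}$$

*Step 2: the functions $\psi_j$.* Set

$$\psi_j(z)=\sup_{w\in X}\Big[g_j^{\mu_j(w)}(z)-3\mu_j(w)\|z-w\|^2\Big].\tag{3.9}$$

The term indexed by $w$ is continuous, $7\mu_j(w)$-weakly convex, and at most $g_j$. The term $w=z$ is nonnegative at $z$. By Lemma 2.3, condition (2.8) holds at $z$ with $\rho=\rho_j(z)$ and $\delta=\delta_j$. By Lemma 2.4, the term $w=z$ is therefore at least $g_j(z)-8\delta_j$ whenever $d_S(z)\le\rho_j(z)$. Hence Proposition 3.1 applies and gives an $\varepsilon$-near-best operator $R$.

*Step 3: one map.* Let $d_S(x)\le4a_j$ and $B=B(x,\rho_j(x)/4)$. For $z\in B$ we have

$$d_S(z)\le\tfrac34\rho_j(x)\le\rho_j(z).$$

If $\rho_j(w)<\rho_j(x)/2$, then $\|z-w\|\ge\rho_j(z)-\rho_j(w)>\rho_j(w)/2$. The corresponding term of (3.9) is then less than $g_j(z)-12\delta_j$, so it can be omitted. All other terms have $\mu_j(w)\le4\mu_j(x)$. Thus $\psi_j$ is $28\mu_j(x)$-weakly convex on $B$.

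By (3.2) and (3.8), $T_j$ maps $B(x,a_j)$ into $B$. So (2.6), applied on $B$, shows that $T_j$ has Lipschitz constant at most $\exp(56\tau_j\mu_j(x))$ on $B(x,a_j)$.

*Step 4: summation.* Let $d_S(x)\le4a_0$ and $y=R(x)$. By (3.3) and (3.8), $\rho_j(y)\le2\rho_j(x_j)$. The intervals $[\rho_j(y),\frac32\rho_j(y)]$ are disjoint, and $\Gamma(y,\cdot)\ge\delta_j$ on the $j$th of them. Therefore

$$\sum_j\frac{\delta_j^2}{\rho_j(x_j)^2}\le24\int_0^{2t_0}\frac{\Gamma(y,t)^2}{t^3}\,dt.$$

Now

$$\frac{\Gamma(y,t)}{600\,t}=(t/r)^{1/2}+\sup_{s\ge t}\alpha_S(y,s)(t/s)^{1/2}.$$

As in (2.3), the square of this supremum is at most $\frac8{\ln2}\int_t^\infty\alpha_S(y,s)^2(t/s)\,ds/s$. We integrate in $t$ and use $\alpha_S\le1$ for $s>r$. This bounds the sum above by an absolute constant times $M+t_0/r$.

By Step 3 and (3.8), if $\delta_0$ is small enough, every composition $T_n\circ\dots\circ T_0$ has local Lipschitz constant at most $(1+\varepsilon)\exp(L''M/\varepsilon^2)$ at each point of $\{d_S\le4a_0\}$.

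Finally, let $x,x'$ lie in the tube $\{d_S\le\varepsilon a_0/4\}$. If $\|x-x'\|\le a_0$, apply the local bound along the segment $[x,x']$ and let $n\to\infty$. If $\|x-x'\|>a_0$, then (3.3) gives

$$\|R(x)-R(x')\|\le\|x-x'\|+\varepsilon a_0\le(1+\varepsilon)\|x-x'\|.\qquad\square$$

**Remark 3.1.** Suppose that $S\cap B(x,t)$ lies within distance $\beta t$ of a convex set $Q$, and that $Q$ lies within distance $\beta t$ of $S$. Then $\alpha_S(x,t)\le2\beta$. Theorem 3.4 thus applies to sets that are locally approximated by convex sets of any dimension, finite or infinite, with uniformly small errors and a bounded square function.

## 4. Applications to nonlinear constraint systems

We return to (1.1), with $Y$ an arbitrary Banach space. The system satisfies (RCQ) at $x_0\in S(0)$ if

$$G'(x_0)\,\mathbb R_+(C-x_0)-\mathbb R_+(K-G(x_0))=Y.$$

In the proofs we translate so that $x_0=0$ and $G(0)=0\in K$, and we write $A=G'(0)$.

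Under (RCQ), the Robinson–Ursescu theorem [23, Section 2.3] and convexity provide $\kappa>0$ with the following property. For $0<\varrho\le1$, every $y\in Y$ with $\|y\|\le\varrho/\kappa$ can be written as

$$y=A\hat x-\hat k,\qquad\hat x\in C\cap B(0,\varrho),\quad\hat k\in K.\tag{4.1}$$

Put $S_\varrho(b)=S(b)\cap B(0,\varrho)$ and

$$\omega_\varrho(t)=\sup\{\|G'(u)-G'(v)\|:u,v\in B(0,\varrho),\ \|u-v\|\le t\},\qquad\bar\omega_\varrho=\omega_\varrho(2\varrho).$$

Then $\bar\omega_\varrho\to0$ as $\varrho\to0$. The following lemma is Robinson's error bound [24], in a form that holds on the whole truncated set.

**Lemma 4.1.** Assume (RCQ). Let $0<\varrho\le 1$, $\bar\omega_\varrho\le1/(8\kappa)$ and $\|b\|,\|b'\|\le\varrho/(4\kappa)$. Then

$$d_{S_\varrho(b)}(x)\le8\kappa\,d_K(G(x)-b)\quad\text{for all }x\in C\cap B(0,\varrho).\tag{4.2}$$

Consequently, $S_\varrho(b)$ is nonempty, and

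$$\gamma_{S_\varrho(b)}(t)\le2\kappa t\,\omega_\varrho(t),\qquad\operatorname{haus}(S_\varrho(b),S_\varrho(b'))\le8\kappa\|b-b'\|.\tag{4.3}$$

*Proof.* The map $N=G-A$ is $1/(8\kappa)$-Lipschitz on $B(0,\varrho)$. Let $k\in K$ and suppose that $\zeta:=G(x)-b-k\ne0$. Put $y=b-N(x)$ and $s=\varrho/(2\kappa)$. Then $\|y\|\le s$ and $Ax-k=y+\zeta$.

By (4.1), write $y-s\zeta/\|\zeta\|=A\hat x-\hat k$. With $\lambda=\|\zeta\|/(\|\zeta\|+s)$, set

$$(x^+,k^+)=(1-\lambda)(x,k)+\lambda(\hat x,\hat k).$$

Then $Ax^+-k^+=y$ and $\|x^+-x\|\le2\varrho\lambda\le4\kappa\|\zeta\|$. The new residual is

$$G(x^+)-b-k^+=N(x^+)-N(x),$$

and its norm is at most $\|\zeta\|/2$. Iteration produces a point of $S_\varrho(b)$ within $8\kappa\|\zeta\|$ of $x$. This proves (4.2), and the Hausdorff estimate follows from it.

Let $u,v\in S_\varrho(b)$ with $\|u-v\|\le t$, and let $m$ be their midpoint. Then $\frac12(G(u)+G(v))-b\in K$, and

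$$\big\|G(m)-\tfrac12(G(u)+G(v))\big\|\le t\,\omega_\varrho(t)/4.$$

Applying (4.2) at $m$ gives the estimate for $\gamma_{S_\varrho(b)}$. □

**Theorem 4.1.** Suppose that the system (1.1) satisfies (RCQ) at $x_0$, and let $0<\varepsilon\le1$. In each of the cases below there is a map $R$, defined on a neighborhood of $(x_0,0)$ in $X\times Y$, such that

$$R(x,b)\in S(b),\qquad\|x-R(x,b)\|\le(1+\varepsilon)\,d_{S(b)}(x).$$

(a) For any given $q\in(0,1)$, the map can be chosen so that

$$\|R(x,b)-R(x',b')\|\le6\big(\|x-x'\|+\|b-b'\|^{1/2}\big)^q.$$

(b) If $G'$ has a modulus of continuity $\omega$ near $x_0$ with $\int_0^1\omega(t)^2\,dt/t<\infty$, the map can be chosen so that

$$\|R(x,b)-R(x',b')\|\le(1+\varepsilon)\|x-x'\|+\|b-b'\|^{1/2}.$$

*Proof.* For any sufficiently small $\varrho$, (4.2) at the origin gives

$$d_{S_\varrho(b)}(x)\le\|x\|+8\kappa\|b\|.$$

Hence, for $(x,b)$ near the origin, this distance is as small as we wish, and it equals $d_{S(b)}(x)$. In both cases we define $R(x,b)=R_{S_\varrho(b)}(x)$ by Theorem 3.1. We shrink the neighborhood so that $160\sqrt{8\kappa D/\varepsilon}\le1$. By (4.3), the bracket in (3.4) is then at most $\|x-x'\|+\frac12\|b-b'\|^{1/2}$.

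(a) Choose $\eta\in(0,c\varepsilon]$ with $L\eta^2/\varepsilon^2\le1-q$, and then $\varrho$ with $2\kappa\bar\omega_\varrho\le\eta$. By (4.3), we may use the constant gauge $\theta\equiv\eta$ and $r=1$. Then $\Lambda(h)\le h^{q-1}$. Take $h=\|x-x'\|+\|b-b'\|^{1/2}$ in (3.4).

(b) Apply Lemma 2.1 to $\gamma(t)=\min\{t,2\kappa t\omega_\varrho(t)\}$. By (4.3), all the sets $S_\varrho(b)$ belong to one family $\mathcal S(\theta)$ with $I(0,1)<\infty$. Choose $r$ so that $\theta\le c\varepsilon$ on $(0,r]$ and $\Lambda(0)\le1+\varepsilon$. Take $h=0$ in (3.4). □

Part (b) covers every $G$ with a Hölder continuous derivative, and in particular the curve in Section 1. The next corollary shows what remains of the perturbation property without the cone condition of [3]. Its proof uses the subsmoothness inequality familiar from [25].

**Corollary 4.1.** Let $\varepsilon\le1/5$ in either case of Theorem 4.1. The map $R$ and its domain can be chosen so that, for some $\varrho>0$, every solution $z\in S(b)\cap B(x_0,\varrho)$ of (1.2) satisfies

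$$\|z-R(x,b)\|\le2\sqrt\varepsilon\;d_{S(b)}(x).$$

*Proof.* In the preceding proof, require also that $18\kappa\bar\omega_\varrho\le\varepsilon$ and $\|b\|<\varrho/(4\kappa)$. Equation (1.2) says that $x-z-G'(z)^*\lambda\in\mathcal N_C(z)$. For $s\in S_\varrho(b+y)$ we have $\langle\lambda,G(s)-G(z)-y\rangle\le0$. Hence

$$\langle x-z,s-z\rangle\le\langle\lambda,y\rangle+\bar\omega_\varrho\|\lambda\|\,\|s-z\|.\tag{4.4}$$

For small $y$, (4.3) lets us choose $s$ with $\|s-z\|\le9\kappa\|y\|$. Letting $y$ range over a small sphere, we get $\|\lambda\|\le9\kappa(\|x-z\|+\bar\omega_\varrho\|\lambda\|)$. Thus $\|\lambda\|\le18\kappa\|x-z\|$.

Now take $y=0$ and $s=R(x,b)$ in (4.4). This gives $\langle x-z,s-z\rangle\le\varepsilon\|x-z\|\,\|s-z\|$. With $d=d_{S(b)}(x)$, it follows that

$$(1+\varepsilon)^2d^2\ge\|x-s\|^2\ge(1-\varepsilon)\big(\|x-z\|^2+\|s-z\|^2\big)\ge(1-\varepsilon)\big(d^2+\|s-z\|^2\big).$$

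For $\varepsilon\le1/5$ this yields $\|s-z\|^2\le4\varepsilon d^2$. □

The order $1/2$ in Theorem 4.1(b) cannot be increased, even for a linear system. The argument is modeled on Enflo's use of the discrete cube [26].

**Example 4.1.** Let $X=C=\mathbb R\oplus L_2[0,1]$ and $Y=\mathbb R\oplus L_1[0,1]$. Let $G$ be the inclusion map and $K=\{(\tau,y):\|y\|_{L_1}\le\tau\}$. Then (RCQ) holds at the origin, and

$$S(0,y)=\{(\tau,u):\|u-y\|_{L_1}\le\tau\}.$$

Let $\varepsilon<\sqrt2-1$. Suppose that, for $y$ near $0$, a point $(\tau(y),u(y))\in S(0,y)$ of norm at most $(1+\varepsilon)d_{S(0,y)}(0)$ can be chosen to be Hölder in $y$ of order $q>1/2$.

Fix a small $\delta>0$. Let $y$ be the random function equal to $\pm\delta$, with independent symmetric signs, on each of $n$ equal subintervals of $[0,1]$. Since $(\delta/2,y/2)\in S(0,y)$, we have

$$\tau(y)\le(1+\varepsilon)\delta/\sqrt2<\delta.$$

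Changing one sign moves $y$ by $2\delta/n$ in $L_1$. The Poincaré inequality on the cube therefore gives

$$\mathbb E\|u(y)-\mathbb Eu(y)\|_{L_2}^2=O(n^{1-2q})\to0.$$

By symmetry, $\mathbb E\|y-v\|_{L_1}\ge\delta$ for every fixed $v$. Hence $\mathbb E\tau(y)\ge\delta-o(1)$ as $n\to\infty$, which is a contradiction.

**Remark 4.1.** Theorem 3.3 shows that the square-integral condition is sharp for the families $\mathcal S(\theta)$. We have not proved that it is necessary in the smaller class of feasible sets satisfying (RCQ). We do not know whether the conclusion of Theorem 4.1(b) holds for every continuously differentiable $G$ and every Banach space $Y$.
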